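# Sharp Excess Risk Rates against Bayesian Competitors using Variational Inference in Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference makes latent Gaussian models tractable, but agnostic guarantees for its predictions remain weak. For bounded log losses whose Hessian in the $M$ latent variables is bounded from above, Sheth and Khardon bound the excess risk of the variational Bayesian predictor by $\tilde O(n^{-1/2})$, and only against point estimates. We run the same algorithm on a mixture of copies of the model and select the number of copies by a penalized variational bound. Under the same conditions, with high probability, the excess risk is $O(M\log n/n)$ against point estimates and $\tilde O(n^{-(M+3)/(2M+3)})$ against every Bayesian predictor supported on the same ball. The first rate and the exponent of the second are minimax optimal, and no algorithm that returns a single Gaussian attains either. Boundedness of the loss can be dropped at the price of logarithmic factors. We also show that direct loss minimization attains the second rate with no logarithmic factor.

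## 1 Introduction

Approximate posteriors are routinely used for prediction in models that nobody believes to be correct. One would like to know how the resulting risk compares with that of the best predictor the model offers, without assumptions on the data distribution.

Sheth and Khardon [17, Theorem 6 and Corollary 8] gave such a bound for latent Gaussian models (LGM), assuming an upper bound on the Hessian of the loss. Their bound contains a moment generating term $\Psi$. For bounded losses, the best choice of its free parameter yields an expected excess risk of order $\sqrt{M\log n/n}$ against point estimates. They left three questions open: competing with Bayesian predictors, showing an advantage over point estimators, and analyzing direct loss minimization.

Faster rates for variational methods have needed a Bernstein condition [1] or an exact posterior that contracts to a point [16]. The misspecified bound of [5] for penalized variational mixtures compares a Rényi divergence with a KL divergence, so it does not control excess risk. Agnostic fast rates against point estimates are known for other procedures. These include averages of exact posteriors (through the regret bound of [10]), exact exponential weights [9], star aggregation [2, 23], and the estimator of [15].

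Less is known about Bayesian competitors. The work of [18] analyzes direct loss minimization against members of the variational family, and [13] obtains the rate $\log n/\sqrt n$ against the best mixture. Classical mixture approximation [11] also leads to the exponent $1/2$. The losses considered here are Lipschitz, so the convex hull entropy method of [20] gives the better exponent $(M+2)/(2M+2)$.

In this paper we show that, under the conditions of [17], the correct exponent is
$$\gamma=\frac{M+3}{2M+3}.$$
One variational algorithm attains this exponent against all Bayesian predictors on the competitor ball (Theorem 5). It simultaneously attains $M\log n/n$ against point estimates (Theorem 2). Neither bound contains $\Psi$, and a variant needs only the Hessian condition (Corollary 6). Theorem 7 gives the lower bounds and shows that going beyond a single Gaussian is necessary. Theorem 10 removes the logarithm using direct loss minimization, so the minimax rate is exactly $n^{-\gamma}$.

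The main new ingredient is an approximation result, Lemmas 3 and 4. The corresponding approximation exponent was known for the ReLU dictionary [19]. We obtain it for every model with a one-sided Hessian bound and every data distribution. The construction adapts Dudley's net for convex bodies [6] and the mean-preserving sampling of [3]. We also use the penalized variational bound of [5], the midpoint comparison behind star aggregation [2, 12], and the variance inflation argument of [10, 17].

## 2 Preliminaries

### 2.1 Learning Model, Competitors and Risk

The sample $S=(z_1,\dots,z_n)$, with $z=(x,y)$ and $n\ge3$, is drawn i.i.d. from an arbitrary distribution $D$. The model has a Gaussian prior $p$ on $w\in\mathbb R^M$ and possibly a second latent level $f$. Write
$$g_w(z)=\mathrm E_{p(f|w,x)}[p(y|f)],\qquad \ell(w,z)=-\log g_w(z).$$
A distribution $\mu$ over $w$ has Bayesian predictor $g_\mu=\mathrm E_\mu[g_w]$ and Bayes risk $r_{\rm Bay}(\mu)=\mathrm E_D[-\log g_\mu(z)]$. A difference of risks always means the expected difference of losses. Our upper bounds never use that $g_w$ is normalized, so they also cover the smoothed likelihood $(1-\alpha)g_w+\alpha$ of [17].

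Let $\mathcal B=\{w:\|w\|\le B_m\}$. Let $\mathcal P$ be the set of all distributions on $\mathcal B$, and $\mathcal P_k$ the subset with at most $k$ atoms. The competitors in [17] are the point estimates $\delta_{\hat w}\in\mathcal P_1$.

**Assumption 1.** For some $B_H>0$ and every $z$, $\ell(\cdot,z)$ is continuously differentiable and $\frac{B_H}{2}\|w\|^2-\ell(w,z)$ is convex.

**Assumption 2.** For some $b\ge1$ and all $w,w',z$, $|\ell(w,z)-\ell(w',z)|\le b$.

Assumption 1 follows from the condition $\nabla^2_w\ell\preceq B_HI$ of [17, Theorem 6]. Assumption 2 holds in every application of that theorem in [17]. Both are in force unless stated otherwise.

Assumption 1 gives $\ell(w+v,z)\le\ell(w,z)+\nabla\ell(w,z)^Tv+\frac{B_H}2\|v\|^2$. Averaging over a Gaussian $v$ yields
$$\mathrm E_{\mathcal N(\hat w,sI)}[\ell(w,z)]\le \ell(\hat w,z)+\tfrac12 sMB_H.\tag{1}$$
Taking $v=-\nabla\ell/B_H$ and using Assumption 2 gives the first bound below. The second is immediate from Assumption 2:
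$$\|\nabla\ell(w,z)\|\le L:=\sqrt{2bB_H},\qquad |\log(g_\mu/g_\nu)|\le b\quad\text{for all }\mu,\nu.\tag{2}$$

### 2.2 Variational Learners for Replicated Models

As in [17], let $Q=\{\mathcal N(m,V):\|m\|\le B_m,\ \epsilon I\preceq V\preceq B_VI\}$. We take $\epsilon=\min\{B_V,1/(nB_H)\}$ and set $B_R=\max_{q\in Q}\mathrm{KL}(q\|p)$. For a fixed prior, $B_R=\frac M2\log n+O(1)$. For the prior $\mathcal N(0,s^2I)$ with $s^2=B_V+B_m^2/M$, the Gaussian KL formula gives $B_R\le\frac M2\log(s^2/\epsilon)$.

The collapsed variational algorithm $q^\star_{\rm 2Bi}$ of [17] minimizes $\mathrm{KL}(q\|p)+\sum_i\mathrm E_q[\ell(w,z_i)]$ over $Q$.

The *$k$-fold replicated model* draws $W=(w_1,\dots,w_k)$ i.i.d. from $p$, and each example selects copy $j$ with probability $\pi_j$. This is again a two-level LGM, with likelihood $g_{\pi,W}=\sum_j\pi_jg_{w_j}$. A hypothesis is $h=(k,\pi,q_1,\dots,q_k)$ with $q_j\in Q$. Its Gibbs loss and regularizer are
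$$\ell(h,z)=\mathrm E_{W\sim\prod_jq_j}[-\log g_{\pi,W}(z)],\qquad R(h)=\sum_{j=1}^k\big(\mathrm{KL}(q_j\|p)+\Lambda\big),$$
where $\Lambda=18b\,(B_R+b+\log 6n)$. Our algorithm is
$$h^\star\in\arg\min_h\Big\{R(h)+\sum_i\ell(h,z_i)\Big\},\qquad q^\star_{\rm Rep}=\sum_j\pi_j^\star q_j^\star.\tag{3}$$

For fixed $k$, this is the untempered variational objective with $\pi$ treated as a hyperparameter. For $k=1$ it returns $q^\star_{\rm 2Bi}$. A minimizer exists because the penalty bounds $k$ and the other parameters range over a compact set. We take it to be measurable.

The output $q^\star_{\rm Rep}$ is a distribution over the original $w$. With $r_{\rm Gib}(h)=\mathrm E_D[\ell(h,z)]$, Jensen's inequality gives $r_{\rm Bay}(q^\star_{\rm Rep})\le r_{\rm Gib}(h^\star)$.

## 3 RCLM over Replicated Models

Algorithm (3) performs regularized cumulative loss minimization (RCLM) over a class in which any two hypotheses can be averaged. The gain from averaging is measured by
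$$\log\frac{1+e^x}{2}=\frac x2+\log\cosh\frac x2\ \ge\ \frac x2+\lambda x^2\quad\text{for }|x|\le b,\qquad\lambda:=\frac1{9b}.\tag{4}$$
Indeed, $\log\cosh(x/2)\ge x^2/8-x^4/192\ge x^2/9$ for $|x|\le1$. Convexity then gives $\log\cosh(x/2)\ge|x|/9$ for $|x|\ge1$.

The quadratic term in (4) cancels the fluctuations that $\Psi$ accounts for in [17]. This leads to the following bound (proof in Section A).

**Theorem 1.** *With probability at least $1-\delta$, for all $h$,*
$$r_{\rm Gib}(h^\star)\le r_{\rm Gib}(h)+\frac{\frac32R(h)+9b\log(1/\delta)+3}{n}.$$

## 4 Concrete Bounds on Excess Risk in LGM

### 4.1 General Bounds Against Point Estimates and Bayesian Predictors

**Theorem 2 (Bound Against Point Estimates and Finite Mixtures).** *With probability at least $1-\delta$, for all $k$ and all $\mu\in\mathcal P_k$,*
$$r_{\rm Bay}(q^\star_{\rm Rep})\le r_{\rm Bay}(\mu)+\frac{2k\Lambda+M/2+9b\log(1/\delta)}{n}.$$

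*Proof.* Let $\mu=\sum_j\pi_j\delta_{\hat w_j}$, and let $h$ have the same weights and $q_j=\mathcal N(\hat w_j,\epsilon I)$. Fix $z$. Jensen's inequality with weights $a_j=\pi_jg_{\hat w_j}(z)/g_\mu(z)$ gives
$$-\log g_{\pi,W}(z)\le-\log g_\mu(z)+\sum_ja_j\big(\ell(w_j,z)-\ell(\hat w_j,z)\big).$$
By (1), $r_{\rm Gib}(h)\le r_{\rm Bay}(\mu)+M/(2n)$. Since $B_R\le\Lambda/18$ and $\Lambda\ge18$, we have $\frac32R(h)+3\le2k\Lambda$. Apply Theorem 1. $\square$

The case $k=1$ replaces the rate $\sqrt{M\log n/n}$ of [17] by $M\log n/n$. To compete with all of $\mathcal P$, we must approximate an arbitrary $\mu$ using few atoms.

A one-sided Hessian bound allows the likelihood to have arbitrarily sharp kinks. On a cell of width $t$ that contains a kink, the linearization error is of order $t$ rather than $t^2$. The next lemma adapts the cells to the data distribution so that this happens only for a small fraction of examples.

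**Lemma 3.** *Let $P$ be any distribution of $z$, $B>0$ and $0<t\le1$. The ball $\{\|w\|\le B\}$ can be partitioned into at most $(5(LB+b)/t)^M$ cells, each containing a center $c$, such that every $w$ in the cell of $c$ satisfies $\|w-c\|\le t/L$ and*
$$\frac{g_w(z)}{g_c(z)}=1-\nabla\ell(c,z)^T(w-c)+\rho_w(z),\qquad \mathrm E_P[\rho_w^2]\le3t^3.\tag{5}$$

*Proof.* Let $T(w)=2B_Hw-\mathrm E_P[\nabla\ell(w,z)]$, which has norm at most $2B_HB+L$ on the ball. Choose a maximal set of centers in the ball whose images under $T$ are more than $B_Ht/L$ apart. By volume comparison and $L^2=2bB_H$, their number is at most
$$\Big(1+\frac{2L(2B_HB+L)}{B_Ht}\Big)^M=\Big(1+\frac{4(LB+b)}{t}\Big)^M\le\Big(\frac{5(LB+b)}t\Big)^M.$$
Assign each $w$ to the first center with $\|T(w)-T(c)\|\le B_Ht/L$.

Put $v=w-c$ and $u_z(w)=\frac{B_H}2\|w\|^2-\ell(w,z)$, and let $\beta(z)=u_z(w)-u_z(c)-\nabla u_z(c)^Tv$. Convexity gives $0\le\beta(z)\le(\nabla u_z(w)-\nabla u_z(c))^Tv$. Since $\mathrm E_P[\nabla u_z(w)]=T(w)-B_Hw$,
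$$0\le\mathrm E_P[\beta]\le B_H\|v\|\,(t/L-\|v\|).$$
Hence $\|v\|\le t/L$ and $\mathrm E_P[\beta]\le B_Ht^2/(4L^2)\le t^2/8$.

Let $s=\ell(c,z)-\ell(w,z)$, so that $|s|\le t$ by (2). Then
$$\beta=\tfrac{B_H}2\|v\|^2+s+\nabla\ell(c,z)^Tv\le t^2/4+2t\le 9t/4,$$
and therefore $\mathrm E_P[\beta^2]\le9t^3/32$. Finally, $\rho_w-\beta=(e^s-1-s)-\frac{B_H}2\|v\|^2$ lies in $[-t^2/4,t^2]$. Thus $\mathrm E_P[\rho_w^2]\le(1+\sqrt{9/32})^2t^3\le3t^3$. $\square$

Sampling atoms within each cell while preserving their mean removes the linear term in (5) and averages the remainder. This gives the next lemma (proof in Section B). Let $\Gamma=5(LB_m+b)$. In this subsection $C$ denotes absolute constants.

**Lemma 4.** *For every $\mu\in\mathcal P$ and real $m\ge1$ there is*

*(i) a $\tilde\mu\in\mathcal P$ with at most $2(M+1)\Gamma^Mm$ atoms and $r_{\rm Bay}(\tilde\mu)\le r_{\rm Bay}(\mu)+C\Gamma^Mm^{-1-3/M}$;*

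*(ii) a $\tilde\mu\in\mathcal P$ with at most $2(M+1)m$ atoms and $r_{\rm Bay}(\tilde\mu)\le r_{\rm Bay}(\mu)+Ce^{2b}\Gamma^3m^{-1-3/M}$.*

We can now state the main result.

**Theorem 5 (Bound Against All Bayesian Competitors).** *Let $\kappa=\min\{\Gamma^M,e^{2b}\Gamma^3\}$. On the event of Theorem 2, for all $\mu\in\mathcal P$,*
$$r_{\rm Bay}(q^\star_{\rm Rep})\le r_{\rm Bay}(\mu)+C\kappa\Big(\frac{M\Lambda}{n}\Big)^{\frac{M+3}{2M+3}}+\frac{9b\log(1/\delta)}n .$$

*Proof.* If $n<M\Lambda$, the claim follows from (2) because $\kappa\ge b$. Otherwise take $m=(n/(M\Lambda))^{M/(2M+3)}\ge1$. Then $M\Lambda m/n=m^{-1-3/M}=(M\Lambda/n)^\gamma$. Apply Theorem 2 to each of the two distributions in Lemma 4. $\square$

Because $\gamma>1/2$ and $\kappa\le e^{2b}\Gamma^3$, the bound has no exponential dependence on $M$ when $b$, $B_H$ and $B_m$ are fixed.

We next remove Assumption 2. Let $\tau^2=B_m\sqrt{2/(MB_H)}$, $\nu=\mathcal N(0,\tau^2I)$ and $\chi(w)=\exp(-\mathrm{dist}(w,\mathcal B)^2/\tau^2)$. Run (3) with the training likelihood and constants
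$$\tilde g_w=(1-\tfrac1n)\chi(w)g_w+\tfrac1ng_\nu,\qquad \tilde B_H=B_H+2/\tau^2,\qquad\tilde b=\log n+B_m\sqrt{2MB_H}.$$
Given the output $q$, return $q^\dagger=(1-\frac1n)\chi q+a\nu$, where $a\ge1/n$ makes the total mass one. Prediction and risk use the original likelihood and the unsmoothed log loss.

**Corollary 6 (Unbounded Losses).** *Under Assumption 1 alone, $q^\dagger$ satisfies Theorems 2 and 5 with constants $\tilde B_H,\tilde b$ and an additional term $2/n$. For fixed model parameters and $\delta$, its excess risk is $O(\log^2n/n)$ against point estimates and $O(n^{-\gamma}\log^{M+2}n)$ against $\mathcal P$.*

*Proof.* If $g_\nu(z)=\infty$, set $\tilde g_w(z)=1$. The last inequality of this proof is then trivial at $z$, so assume $g_\nu(z)<\infty$.

The compression lemma (Section A), applied to $\mathcal N(w,\tau^2I)$ and $\nu$, together with (1), gives
$$g_w\le g_\nu\exp\big(\tfrac12M\tau^2B_H+\|w\|^2/(2\tau^2)\big).$$
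Since $\frac12\|w\|^2\le B_m^2+\mathrm{dist}(w,\mathcal B)^2$, we get $1/n\le\tilde g_w/g_\nu\le\exp(B_m\sqrt{2MB_H})$. This is Assumption 2 with $\tilde b$.

The function $\|w\|^2-\mathrm{dist}(w,\mathcal B)^2=\max_{v\in\mathcal B}(2v^Tw-\|v\|^2)$ is convex and continuously differentiable. Hence $\log\tilde g_w+\frac{\tilde B_H}2\|w\|^2$ is a log-sum-exp of two convex, continuously differentiable functions. This is Assumption 1 with $\tilde B_H$.

Finally, $g_{q^\dagger}\ge\tilde g_q$, and $\tilde g_\mu\ge(1-1/n)g_\mu$ for $\mu\in\mathcal P$. Therefore $\log(g_\mu/g_{q^\dagger})\le\log(\tilde g_\mu/\tilde g_q)+2/n$. $\square$

### 4.2 Lower Bounds

All models in the next theorem are normalized and twice continuously differentiable, with bounded loss and $\nabla^2_w\ell\preceq B_HI$. They therefore meet the conditions of [17]. The proof is in Section B.

**Theorem 7 (Optimality).** *(a) For each $M$ there is a model with absolute constants $b,B_H$ and $B_m=\pi\sqrt M$ with the following property. For $n\ge M$, any algorithm that returns a possibly degenerate Gaussian has expected excess Bayes risk at least $\frac1{64}\sqrt{M/n}$ against $\mathcal P_1$ for some $D$, and at least $\frac12\log\frac{16}{15}$ against $\mathcal P_2$ for some $D$.*

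*Now fix any $M,B_H,B_m$, and let $b=1$. For all large $n$:*

*(b) There is a model on which any algorithm that returns a conditional distribution has expected excess risk at least $M\log n/(1024n)$ against $\mathcal P_1$ for some $D$.*

*(c) There is a model on which any such algorithm has expected excess risk at least $c\,n^{-\gamma}$ against $\mathcal P$ for some $D$, where $c=c(M,B_H,B_m)>0$.*

Part (a) shows that no change of temperature or objective within the Gaussian family can give Theorem 2 or 5. It includes all point estimators, so $q^\star_{\rm Rep}$ has a provable advantage over them.

### 4.3 Applications in Concrete Models

**GLM and sparse GP:** In logistic regression, Gaussian linear regression and conjugate sparse Gaussian processes, $g_w(z)=G_z(a(x)^Tw)$. Here $G_z$ is a sigmoid or a Gaussian density with variance at least $\sigma_Y^2$. Assume $\|a(x)\|\le B_a$.

The bounds of [17] for these models concern a smoothed loss. Corollary 6 applies to the true log loss, with $B_H=B_a^2/4$ or $B_H=B_a^2/\sigma_Y^2$ respectively, and needs no condition on the distribution of $y$. For the smoothed loss, algorithm (3) automatically benefits from the analyticity of $G_z$ (proof in Section B).

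**Corollary 8.** *In these models, with smoothed loss and fixed parameters, $q^\star_{\rm Rep}$ has excess risk $O\big((\log^{M+1}n+\log(1/\delta))/n\big)$ against $\mathcal P$ with probability at least $1-\delta$.*

**CTM:** When averaging cannot improve much on a point estimate, replication is unnecessary. The following refinement for the unmodified algorithm combines (4) with a standard Bernstein-type argument [1, 8] (proof in Section B).

**Proposition 9.** *Let $\hat w\in\mathcal B$ and $\Delta=r_{\rm Bay}(\delta_{\hat w})-\inf_\mu r_{\rm Bay}(\mu)\in[0,b]$, where the infimum is over all distributions on $\mathbb R^M$. Then*
$$\mathrm E_S[r_{\rm Bay}(q^\star_{\rm 2Bi})]\le r_{\rm Bay}(\delta_{\hat w})+12\sqrt{b\Delta B_R/n}+(20bB_R+M)/n.$$

Consider the correlated topic model with $K$ topics, $M=K-1$, and topic entries bounded away from zero. Assumption 1 holds with $B_H=5$ by [17, Corollary 9]. Every Bayesian predictor corresponds to a vector of topic proportions. Let $\theta^*$ be the best vector in the simplex.

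The proportions $(1-\frac1n)\theta^*+\frac1{nK}\mathbf 1$ come from a $\hat w$ with $\|\hat w\|\le\sqrt M\log(nK)$, and they give $\Delta\le2/n$. Take $B_m=\sqrt M\log(nK)$ and the isotropic prior of Section 2.2. Then $q^\star_{\rm 2Bi}$ itself has expected excess risk $O(bK\log(nK)/n)$ against every Bayesian predictor.

## 5 Direct Loss Minimization

The logarithm in Theorem 5 arises because each copy is paid for separately. Direct loss minimization avoids this cost. Let $Q_{\rm mix}$ be the set of finite mixtures of members of $Q$. Let $q^\star_{\rm 2D}\in Q_{\rm mix}$ minimize, to within an additive $1$, the objective proposed in [17]:
$$\mathrm{KL}(q\|p)-\sum_i\log g_q(z_i).$$

**Theorem 10 (Exact Rate).** *There is $C=C(M,B_H,b,B_m,B_V)$ such that for all $\mu\in\mathcal P\cup Q_{\rm mix}$,*
$$\mathrm E_S[r_{\rm Bay}(q^\star_{\rm 2D})]\le r_{\rm Bay}(\mu)+Cn^{-\gamma}+2B_R/n .$$

The proof, in Section C, applies Lemma 3 to the empirical distribution. Since $B_R=O(\log n)$, Theorems 7(c) and 10 show that the minimax excess risk against $\mathcal P$ is $\Theta(n^{-(M+3)/(2M+3)})$.

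## 6 Discussion

For bounded losses, the conditions of [17] determine two minimax rates: $M\log n/n$ against point estimates and $n^{-\gamma}$ against Bayesian predictors. A single Gaussian reaches neither. Variational inference in the replicated model reaches both, the second up to a logarithmic factor.

Some limitations remain. As in [17], we analyze global optima of objectives that may be nonconvex, and we make no claim about running time. The constant $\kappa$ is exponential in either $M$ or $b$, and we have not determined its best value. We also do not know whether the additional logarithms for unbounded losses are necessary.

---

# Supplementary Material

## A Details for Section 3

We use the compression (Donsker–Varadhan) lemma: $\mathrm E_{\mathbb P_1}[F]\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathrm E_{\mathbb P_0}[e^F]$.

**Proof of Theorem 1:** It suffices to treat a single nonrandom $h$ that minimizes the right-hand side. Such an $h$ exists for the same reason that $h^\star$ does. Let $\pi'$ be its weights and $W'$ a draw from its factors. For any $(\pi,W)$ define
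$$X(z)=\log\big(g_{\pi',W'}(z)/g_{\pi,W}(z)\big)\in[-b,b].$$
Write $\mathrm E^\star$ for expectation with $\pi=\pi^\star$, $W\sim\prod_jq_j^\star$ and an independent $W'$.

*Two comparisons.* Optimality of $h^\star$ against $h$ gives
$$\sum_i\mathrm E^\star[X(z_i)]\le R(h)-R(h^\star).$$
Next, join the copies of $h^\star$ and $h$ with weights $(\pi^\star/2,\pi'/2)$. The joined hypothesis has regularizer $R(h^\star)+R(h)$. Optimality against it gives
$$\sum_i\mathrm E^\star\Big[\log\frac{1+e^{X(z_i)}}2\Big]\le R(h).$$
Apply (4) and add half of the first inequality:
$$\sum_i\mathrm E^\star[X(z_i)+\lambda X(z_i)^2]\le\tfrac32R(h)-\tfrac12R(h^\star).\tag{6}$$

*Concentration.* For $|u|\le1/2$ we have $e^{-u-u^2}\le1-u$. Taking $u=\lambda X$ shows that $\mathrm E_D[e^{-\lambda(X+\lambda X^2)}]\le e^{-\lambda\mathrm E_D[X]}$. Hence, for each fixed $(k,\pi,W,W')$,
$$F=\lambda\Big(n\,\mathrm E_D[X]-\sum_i\big(X(z_i)+\lambda X(z_i)^2\big)\Big)\quad\text{satisfies}\quad\mathrm E_S[e^F]\le1.$$

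Let $N_k$ be an $\ell_1$-net of the simplex of weights, with radius $e^{-b}/n$ and at most $(3ne^b)^k$ points. Under $\mathbb P_0$, draw $k$ with probability $2^{-k}$, $\pi$ uniformly from $N_k$, $W$ from $p^{\otimes k}$, and $W'$ as above. By Markov's inequality, $\mathrm E_{\mathbb P_0}[e^F]\le1/\delta$ with probability at least $1-\delta$.

Under $\mathbb P_1$, set $k=k^\star$, let $\pi$ be the net point nearest to $\pi^\star$, and draw $W,W'$ as in $\mathrm E^\star$. Then
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le k^\star(B_R+b+\log6n)\le\tfrac\lambda2R(h^\star).$$
By Assumption 2, rounding $\pi^\star$ changes $X$ by at most $1/n$. It therefore changes $F/\lambda$ by at most $1+\frac{11}9<3$. The compression lemma now gives
$$n\,\mathrm E^\star\mathrm E_D[X]\le\sum_i\mathrm E^\star[X(z_i)+\lambda X(z_i)^2]+\tfrac12R(h^\star)+9b\log(1/\delta)+3.$$
The left-hand side equals $n(r_{\rm Gib}(h^\star)-r_{\rm Gib}(h))$. Substituting (6) completes the proof. $\square$

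## B Details for Section 4

**Proof of Lemma 4 (Approximation with few atoms):** By (2), moving $\mu$ to a sufficiently fine finite net of $\mathcal B$ changes its risk arbitrarily little. We may therefore assume that $\mu$ has finite support.

We construct a random $\tilde\mu$ with mean $\mu$. Put $u=g_{\tilde\mu}/g_\mu-1$, which has mean zero for each $z$. Since $-\log(1+u)\le-u+u^2/(1+u)$,
$$\mathrm E[r_{\rm Bay}(\tilde\mu)]-r_{\rm Bay}(\mu)\le\mathrm E\,\mathrm E_D\big[u^2/(1+u)\big].\tag{7}$$
It suffices to bound this expectation.

Take the partition of Lemma 3 with $P=D$, $B=B_m$ and scale $t$, and discard cells of mass zero. Suppose that the cells are arranged in $N$ groups such that
$$\mu(G)\,g_c\le A\,g_\mu\quad\text{for every center $c$ of a cell in group }G.\tag{8}$$
Split the restriction of $\mu$ to each cell $E$ of $G$ into $\lceil m\mu(E)/\mu(G)\rceil$ identical pieces. Each piece has the form $a\nu$, where $\nu$ is a distribution on $E$ and $a\le\mu(G)/m$. There are at most $(\Gamma/t)^M+Nm$ pieces.

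The distributions on the support of $\nu$ that have the same mean as $\nu$ form a polytope, defined by nonnegativity and $M+1$ equations. Its vertices have at most $M+1$ atoms. Write $\nu$ as a convex combination of vertices and draw a vertex $\tilde\nu$ accordingly. Do this independently for all pieces, and set $\tilde\mu=\sum a\tilde\nu$.

Mass and mean are preserved in each piece, so (5) gives
$$u=\sum_{\rm pieces}a\,\frac{g_c}{g_\mu}\int\rho_w\,d(\tilde\nu-\nu).$$
For fixed $z$ the summands are independent and centered. Each integral has variance at most $\int\rho_w^2\,d\nu$. The pieces of a group satisfy $\sum a^2\le\mu(G)^2/m$. Using (8) and (5), we obtain $\mathrm E\,\mathrm E_D[u^2]\le3A^2Nt^3/m$.

Cell masses are preserved, and $g_w$ varies by a factor of at most $e^2$ within a cell, so $1+u\ge e^{-2}$. Thus (7) is at most $3e^2A^2Nt^3/m$.

For (i), take $t=m^{-1/M}$. Group cells together when their centers lie in the same cell of the partition at scale $1$. Then $N\le\Gamma^M$. Every point of a group is within $3/L$ of each of the group's centers, so (8) holds with $A=e^3$.

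For (ii) with $m\ge\Gamma^M$, take $t=\Gamma m^{-1/M}$, a single group, and $A=e^b$. If $m<\Gamma^M$, let $\tilde\mu$ instead be the empirical distribution of $\lceil m\rceil$ independent draws from $\mu$. Then $\mathrm E[u^2]\le e^b/m$ and $1+u\ge e^{-b}$. So (7) is at most $e^{2b}/m\le e^{2b}\Gamma^3m^{-1-3/M}$. $\square$

**Proof of Theorem 7(a) (Single Gaussians):** Let $x$ be uniform on $\{1,\dots,M\}$, let $y\in\{-1,0,1\}$, and set
$$p(\pm1|w,x)=\frac{3+\cos2w_x\pm\cos w_x}{10},\qquad p(0|w,x)=\frac{4-2\cos2w_x}{10}.$$
All probabilities are at least $1/10$ and have bounded derivatives, so $b$ and $B_H$ are absolute constants.

If $w_x\sim\mathcal N(m,v)$ with $v\ge0$, put $u=\mathrm E[\cos w_x]=e^{-v/2}\cos m$. Then
$$\mathrm E[\cos2w_x]=e^{-2v}(2\cos^2m-1)\le e^{-2v}\cos^4m\le u^2.$$
So the Bayesian predictor gives $\pm1$ probability at most $(3+u^2\pm u)/10$. Equality holds for the point estimates $w_x\in\{0,\pi\}$, where $u=\pm1$.

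For $s\in\{\pm1\}^M$, let $D_s$ have $\Pr(y=\pm1|x)=\frac12\pm\xi s_x$, with $\xi=\frac18\sqrt{M/n}$. The risk given $x$ is at least
$$\log10-\tfrac12\log(9+5u^2+u^4)-\xi s_x\log\frac{3+u^2+u}{3+u^2-u}.$$
Both nonconstant terms are minimized over $[-1,1]$ at $u=s_x$. A point estimate in $\mathcal B$ attains this minimum for all $x$. If $s_xu\le0$, the excess at $x$ is at least $\xi\log\frac53$.

Flipping $s_x$ changes the law of the sample by KL divergence $\frac{2n\xi}M\log\frac{1+2\xi}{1-2\xi}\le\frac16$. By Pinsker's inequality, the total variation distance is below $\frac12$. For uniformly random $s$, the event $s_xu\le0$ therefore has probability at least $\frac14$. The average excess is at least $\frac\xi4\log\frac53\ge\frac1{64}\sqrt{M/n}$.

For the second claim take $\xi=0$. Every Gaussian has risk at least $\log10-\frac12\log15$, whereas $\frac12(\delta_0+\delta_{\pi\mathbf 1})$ has risk $\log10-\frac12\log16$. $\square$

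In the next two proofs, $R$ is an integer, $U=\{0,\dots,R-1\}^M$, $s=B_m/\sqrt M$, and $w_u=su/R\in\mathcal B$ for $u\in U$. The data are generated by the competitor. The excess risk is therefore a conditional KL divergence, which is at least the squared Hellinger distance $\mathrm E_x\int(\sqrt g-\sqrt{\hat g})^2$.

**Proof of Theorem 7(b) (Point estimate competitors):** Let $R=\lceil n^{1/8}\rceil$ and $\xi^2=\log|U|/(8n)$. Fix a smooth $\zeta:\mathbb R^M\to[0,1]$ with $\zeta(0)=1$, supported in the open ball of radius $\frac12$. Let $x$ be uniform on $\{\pm1\}^U$, let $y=\pm1$, and set
$$p(y|w,x)=\tfrac12\Big(1+\xi y\sum_ux_u\,\zeta(Rw/s-u)\Big).$$
The Hessian of the loss is $O(\xi R^2)=o(1)$ and its range is $o(1)$. So the conditions hold for large $n$.

The distributions generated by distinct $w_u$ have KL divergence $\frac\xi2\log\frac{1+\xi}{1-\xi}\le2\xi^2$. Their squared Hellinger distance is $1-\sqrt{1-\xi^2}\ge\xi^2/2$.

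By Fano's inequality, any estimate of a uniformly random $u$ errs with probability at least $1-(2n\xi^2+\log2)/\log|U|\ge\frac12$. Apply this to the index nearest in Hellinger distance to the algorithm's output. An error implies squared distance at least $\xi^2/8$ from the truth. The average excess is thus at least $\xi^2/16\ge M\log n/(1024n)$. $\square$

**Proof of Theorem 7(c) (Bayesian competitors):** Let $R=\lceil2n^{1/(2M+3)}\rceil$ and $k=R^M$. Define the smoothed periodic kink
$$\phi(t)=-\sum_{j=1}^{4R}a_j\cos2\pi jt,\qquad a_j=\frac{1-j/(4R)}{4j^2}.$$
Then $|\phi|\le\pi^2/24$. Also $\phi''=\frac{\pi^2}2(F-1)\ge-\frac{\pi^2}2$, where $F\ge0$ is the Fejér kernel. Since $\phi'(0)=\phi'(1)=0$, it follows that $|\phi'|\le\pi^2/2$.

Let $x$ be uniform on $[0,1]^M$, let $y\in[0,1]$, and set
$$p(y|w,x)=1+\xi\,\phi(x^Tw/s-y),\qquad\xi=\min\{1,B_Hs^2/(108M)\}.$$
This is a density with values in $[0.58,1.42]$, so Assumption 2 holds with $b=1$. Moreover, $\nabla^2_w\ell\preceq\xi(\pi^4+\pi^2)\,xx^T/s^2\preceq B_HI$.

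*Separation.* For $c\in\mathbb R^U$, Parseval's identity in $y$ gives
$$\Big\|\sum_uc_u\phi(x^Tu/R-y)\Big\|^2_{L_2}=\sum_j\frac{a_j^2}2\,\mathrm E_x\Big|\sum_uc_ue^{2\pi ijx^Tu/R}\Big|^2 .$$
Consider $R\le j\le2R$. The vector $jx/R$ has density at least $2^{-M}$ on $[0,1]^M$, so the expectation is at least $2^{-M}\|c\|^2$. Also $a_j\ge1/(32R^2)$. Hence
$$\Big\|\sum_uc_u\phi(x^Tu/R-y)\Big\|^2_{L_2}\ge2^{-M-11}R^{-3}\|c\|^2.\tag{9}$$

For $\theta\in[-1,1]^{k-1}$, let $\mu_\theta$ put mass $(1+\theta_u)/(2k)$ on $w_u$ for $u\ne0$, and the remaining mass on $w_0$. The density $g_{\mu_\theta}$ is affine in $\theta$. So $\|g_{\mu_\theta}-g_{\mu_{\theta'}}\|^2_{L_2}=(\theta-\theta')^TG(\theta-\theta')$ for a fixed matrix $G$. By (9), $G\succeq c_1R^{-2M-3}I$ with $c_1=2^{-M-13}\xi^2$.

*Estimation.* Clip the algorithm's output to $[\frac12,\frac32]$, which does not increase its Hellinger distance from the truth. Then project it in $L_2$ onto the affine span of the $g_{\mu_\theta}$, obtaining $\hat\theta\in\mathbb R^{k-1}$. On $[\frac12,\frac32]$ we have $(\sqrt a-\sqrt{a'})^2\ge(a-a')^2/6$. The excess risk is therefore at least $\frac16(\hat\theta-\theta)^TG(\hat\theta-\theta)$.

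The van Trees inequality [22] applies to a smooth family and a smooth prior density that vanishes on the boundary. It states that $\mathrm E[(\hat\theta-\theta)(\hat\theta-\theta)^T]\succeq(n\bar I+I_0)^{-1}$. Here $\bar I$ is the prior average of the Fisher information of one observation, and $I_0$ is the Fisher information of the prior.

Use the prior density $\prod_u\cos^2(\pi\theta_u/2)$, for which $I_0=\pi^2I$. Since $g_{\mu_\theta}\ge\frac12$, we have $\bar I\preceq2G$. The average excess is at least
$$\frac16\operatorname{tr}\big(G(2nG+\pi^2I)^{-1}\big)\ge\frac{R^M-1}{6\,(2n+\pi^2R^{2M+3}/c_1)}\ge c\,n^{-\gamma}.\qquad\square$$

**Proof of Corollary 8 (GLM and sparse GP):** The functions $G_z,G_z',G_z''$ are uniformly bounded, so the smoothed loss satisfies both assumptions. We use moment matching as in [7].

The $G_z$ are analytic and uniformly bounded on the strip $|\mathrm{Im}\,f|\le1$. By Bernstein's approximation theorem, their best polynomial approximations on $[-B_aB_m,B_aB_m]$ converge geometrically in the degree, uniformly in $z$. Degree $d=O(\log n)$ thus gives error at most $\alpha/n$.

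By Carathéodory's theorem, each $\mu\in\mathcal P$ shares all its moments of degree at most $d$ with some $\tilde\mu\in\mathcal P_k$, where $k=\binom{M+d}M$. The two smoothed predictors are at least $\alpha$ and differ by at most $2\alpha/n$. Their risks therefore differ by at most $2/n$. Apply Theorem 2. $\square$

**Proof of Proposition 9 (Unmodified algorithm):** Let $X=\ell(w,\cdot)-\ell(\hat w,\cdot)$. The risk of $\frac12(\delta_w+\delta_{\hat w})$ is at least $r_{\rm Bay}(\delta_{\hat w})-\Delta$. By (4), this implies $\lambda\mathrm E_D[X^2]\le\frac12\mathrm E_D[X]+\Delta$.

For $\theta\in(0,1]$, the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ now yields
$$\mathrm E_D[e^{-\theta\lambda X}]\le\exp\big(-\theta\lambda\{(1-\theta/2)\mathrm E_D[X]-\theta\Delta\}\big).$$
Write $q^\star=q^\star_{\rm 2Bi}$. The compression lemma and Jensen's inequality give
$$(1-\tfrac\theta2)\,\mathrm E_S\mathrm E_{q^\star}\mathrm E_D[X]\le\mathrm E_S\mathrm E_{q^\star}\Big[\tfrac1n\sum_iX(z_i)\Big]+\theta\Delta+\frac{9bB_R}{\theta n}.$$
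Comparing $q^\star$ with $\mathcal N(\hat w,\epsilon I)$ and using (1) bounds the first term on the right by $(B_R+M/2)/n$.

With $a=9bB_R/n$, we have $\inf_{0<\theta\le1}(\theta\Delta+a/\theta)\le2\sqrt{a\Delta}+a$. The claim follows because $1-\theta/2\ge\frac12$ and Bayes risk is at most Gibbs risk. $\square$

## C Details for Section 5

Write $\mathrm E_n$ for the sample average, $\langle u,v\rangle_n=\mathrm E_n[uv]$, and $\|\cdot\|_n$ for the associated norm. Let $N(\cdot,\xi)$ denote covering numbers, and let $\sigma_i$ be independent random signs. We use three known results.

* **Contraction** [14, Lemma 5]. If each $\varphi_i$ is $K$-Lipschitz and $F$ is any function on $T\subset\mathbb R^n$, then $\mathrm E\sup_{v\in T}\{F(v)+\sum_i\sigma_i\varphi_i(v_i)\}\le\mathrm E\sup_{v\in T}\{F(v)+K\sum_i\sigma_iv_i\}$.
* **Convex hulls** ([4]; see also [21, Theorem 2.6.9]). Suppose $A$ lies in the unit ball of a Hilbert space and $N(A,\xi)\le C_0\xi^{-d}$ for $0<\xi\le1$. Then $\log N(\overline{\rm conv}A,\xi)\le K\xi^{-2d/(d+2)}$, with $K=K(C_0,d)$.
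* **Chaining** [21, Section 2.2]. If $0\in T$ and $\|v\|_n\le\omega$ on $T$, then $\sup_{v\in T}\langle\sigma,v\rangle_n$ has $L_2$ norm at most $Kn^{-1/2}\int_0^\omega\sqrt{1+\log N(T,\xi)}\,d\xi$, with $K$ absolute.

**Proof of Theorem 10:** Constants below depend only on $M,B_H,b,B_m,B_V$. Dividing $g_w(z)$ by its value at $w=0$ changes neither the algorithm nor excess risks. So assume $g_w\in[e^{-b},e^b]$.

A competitor in $\mathcal P$ can be moved to a fine finite net and then convolved with $\mathcal N(0,\epsilon I)$. By (1), (2) and Jensen's inequality, this raises its risk by at most $M/n$. Hence assume $\mu\in Q_{\rm mix}$.

*Step 1: reduction to a local supremum.* For $q\in Q_{\rm mix}$ let $X_q=\log(g_\mu/g_q)$ and $Y_q=X_q+\lambda X_q^2$. By convexity, $\mathrm{KL}(q\|p)\le B_R$ on $Q_{\rm mix}$. Compare $q=q^\star_{\rm 2D}$ with $(q+\mu)/2$ and use (4) to get $\mathrm E_n[X_q+2\lambda X_q^2]\le2(B_R+1)/n$. Therefore
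$$\mathrm E_D[X_q]\le\frac{2(B_R+1)}n+(\mathrm E_D-\mathrm E_n)[Y_q]-\lambda(\mathrm E_D+\mathrm E_n)[X_q^2].$$

Replace $\mathrm E_D$ by the average over an independent second sample, and swap corresponding examples at random. As in [12], this bounds the expectation of the last two terms by $2\,\mathrm E\sup_q\{\langle\sigma,Y_q\rangle_n-\lambda\|X_q\|_n^2\}$.

At each example, $Y_q$ is a $C$-Lipschitz function of $v=g_q-g_\mu$, and $|X_q|\ge e^{-b}|v|$. By contraction, it remains to bound, for a fixed sample,
$$\mathrm E_\sigma\sup_{v\in T}\{C\langle\sigma,v\rangle_n-c\|v\|_n^2\},\qquad T=\{g_q-g_\mu:q\in Q_{\rm mix}\}.\tag{10}$$

Let $\omega^2=n^{-\gamma}$ and $Z=\sup\{\langle\sigma,v\rangle_n:v\in T,\ \|v\|_n\le\omega\}$. The set $T$ is convex and contains $0$, so $\langle\sigma,v\rangle_n\le Z\max\{1,\|v\|_n/\omega\}$ on $T$. Thus (10) is at most $C\,\mathrm E[Z+Z^2/\omega^2]$. It suffices to show that $\mathrm E[Z^2]\le C\omega^4$.

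*Step 2: approximation by subspaces.* Let $A=\{g_w/(1+\|w\|^2):w\in\mathbb R^M\}\cup\{0\}$. Every $g_q$ with $q\in Q_{\rm mix}$ lies in $(1+B_m^2+MB_V)\,\overline{\rm conv}A$. We claim:

> For each $s\in(0,1]$, $A$ lies within $\|\cdot\|_n$-distance $C_1s$ of a union of at most $C_1s^{-2M/3}$ subspaces of dimension at most $M+1$.

To prove this, put $t_j=(4^js)^{2/3}$ for $j\ge0$. Whenever $t_j\le1$, apply Lemma 3 to the empirical distribution with $B=2^j$ and scale $t_j$. The total number of cells is at most
$$(5(L+b))^Ms^{-2M/3}\sum_j2^{-jM/3}.$$
To each center $c$ associate the span of $g_c$ and the $M$ coordinates of $g_c\nabla\ell(c,\cdot)$.

Given $w$, take the least $j\ge0$ with $\|w\|\le2^j$, so that $4^j\le4(1+\|w\|^2)$. If $t_j\le1$, then by (5), $g_w$ is within $\sqrt3\,e^b4^js$ of its cell's subspace. If $t_j>1$, then $\|g_w\|_n\le e^b\le e^b4^js$. Dividing by $1+\|w\|^2$ proves the claim.

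*Step 3: bounding $Z$.* Let $k=n^{M/(2M+3)}$ and $s=k^{-3/(2M)}$, so that $\omega=s/\sqrt k=\sqrt{k/n}$. Let $\mathcal V$ be the sum of the subspaces at scale $s$, so $\dim\mathcal V\le Ck$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$.

The components in $\mathcal V$ contribute at most $\omega\|\sigma-\Pi\sigma\|_n$ to $Z$. This quantity has $L_2$ norm $\omega\sqrt{\dim\mathcal V/n}\le C\omega^2$.

Elements of $\Pi A$ have norm at most $C_1s$. For $\xi\le s$, project the subspaces at scale $\xi$ by $\Pi$. In each of them, cover the ball of radius $C_1s$ by $(3s/\xi)^{M+1}$ balls of radius $C_1\xi$. This gives
$$N(\Pi A,2C_1\xi)\le Ck\,(s/\xi)^d,\qquad d=5M/3+1.$$
For $\xi>s$, one ball suffices.

With $a=2C_1sk^{1/d}$, the set $\Pi A/a$ therefore satisfies the hypothesis of the convex hull theorem. It follows that $\log N(\Pi T,\xi)\le C(a/\xi)^{2d/(d+2)}$.

Since $a/\omega=2C_1k^{(d+2)/(2d)}$, chaining bounds the $L_2$ norm of the contribution from $\mathcal V^\perp$ by
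$$\frac C{\sqrt n}\int_0^\omega\Big(1+(a/\xi)^{d/(d+2)}\Big)d\xi\le C\omega\sqrt{k/n}=C\omega^2.$$
Hence $\mathrm E[Z^2]\le C\omega^4$, which completes the proof. $\square$
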